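# Sharp Confidence-Sequence Widths for Aggregated Local SGD with Decreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The known confidence sequences for Local SGD use more than $\sqrt t$ communication rounds for $t$ samples per client. We determine the exact cost of using $t^{1/(1+b)}$ rounds, $b>1$, when inference sees only aggregated releases and the effective step sizes decrease to zero with divergent sum. Relative to the centralized iterated-logarithm width, the cost is the factor
$$\Lambda(b)=\max_{j\ge0}\binom bj .$$
It equals $2,3,6,10$ for $t^{1/3},t^{1/4},t^{1/5},t^{1/6}$ rounds. The lower bound holds for every estimator and every such schedule, including data-dependent ones, at almost every parameter of a Gaussian quadratic model with at least $(1+b)/2$ clients. An online estimator attains the factor on all sufficiently smooth, strongly convex problems under moment conditions, given a lower bound on the curvature. The cost is specific to time-uniform inference: with the same communication exponent, it vanishes along a sparse sequence of prespecified horizons.

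## 1 Introduction

Local SGD saves communication by letting clients take many gradient steps between synchronizations (McMahan et al., 2017; Stich, 2019). Suppose round $m$ has $E_m\sim m^b$ local steps, so that $t$ samples per client take about $t^{1/(1+b)}$ rounds. For $b<1$, Li et al. (2022) prove a central limit theorem for the average of the synchronized models. Its standard deviation is $(1-b^2)^{-1/2}$ times the centralized one. Building on Waudby-Smith et al. (2024) and Xie et al. (2024), Anonymous (2027) strengthens this to an almost-sure Gaussian approximation and derives confidence sequences. With effective step sizes $\gamma_m\asymp m^{-a}$, $a<1$, that theorem needs $b<2a-1$ even for quadratic losses. We ask how much better one can do with the same releases by changing the estimator and the schedule.

The obstacle is client drift. Glasgow et al. (2022) and Patel et al. (2026) give lower bounds on the optimization error of Local SGD. Charles & Konečný (2021) and Wang (2026) quantify the displacement of its fixed point. These results concern the output of the algorithm, and post-processing can improve on that output. Mangold et al. (2025) cancel the leading bias by Richardson–Romberg extrapolation between two constant-step runs. In simulation, Lam et al. (2019) optimize the weights given to a sequence of decreasingly biased estimates. A lower bound for inference has to allow all such corrections.

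Time-uniform inference is known to cost a factor of order $\sqrt{\log\log t}$ (Farrell, 1964; Duchi & Haque, 2024). We find a further cost that depends on the communication budget. Each round gives a noisy reading of the target, with a bias that is approximately a power series in $\gamma_m$, so the analyst must extrapolate to step size zero. A sharp drop in the step size makes extrapolation nearly free for a while. However, the drops cannot be repeated often enough if $\sum_m\gamma_m$ is to diverge. Owen (2014) describes a loosely analogous constraint for extensible quadrature rules.

Theorem 1 makes this trade-off exact. Its proof introduces a potential that measures the spread of past step sizes and satisfies an exact differential identity. A confidence sequence narrower than $\Lambda(b)$ times the centralized width would make the potential grow too slowly, and the step sizes would then be summable. The argument is pathwise, so it also covers schedules chosen from the data.

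Theorem 2 attains the bound. It gives an almost-sure Brownian approximation for every $b>0$, under stronger convexity and smoothness conditions than those of Anonymous (2027). For $b<1$ it also removes the factor $(1-b^2)^{-1/2}$.

Several ingredients are classical. The estimator combines polynomial extrapolation with a one-step correction, a device used for federated inference by Gu & Chen (2024). The constant comes from Müntz's distance formula (Borwein & Erdélyi, 1995). The Brownian form of the fitted intercept is familiar from recursive residuals (Brown et al., 1975) and Müntz transforms (Alili & Wu, 2014). Our contributions are the lower bound over all monotone schedules and its attainment by nonlinear Local SGD.

Section 2 states the results, and Appendix A proves them.

## 2 Methodology

### 2.1 Problem setup

There are $K$ clients with positive weights $p_k$ summing to one and losses $f_k(x)=\mathbb E f_k(x;\xi^k)$ on $\mathbb R^d$. The target $x^\star$ minimizes $f=\sum_kp_kf_k$. Samples are independent across clients and i.i.d. within each client. Put
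$$G=\nabla^2f(x^\star),\qquad S=\sum_kp_k^2\operatorname{Cov}\{\nabla f_k(x^\star;\xi^k)\},\qquad \Sigma=G^{-1}SG^{-1}.$$

The initial model $z_0$ is deterministic. In round $m\ge0$, each client starts from $z_m$ and takes $E_m\ge1$ stochastic-gradient steps of size $\eta_m>0$. The weighted average of the endpoints is $z_{m+1}$. Write
$$\gamma_m=E_m\eta_m,\qquad t_T=\sum_{m<T}E_m,\qquad r(t)=\sqrt{2t^{-1}\log\log t}.$$
The centralized iterated-logarithm half-width for coordinate $i$ is $\Sigma_{ii}^{1/2}r(t_T)$.

As in Anonymous (2027), each client also draws one fresh sample $\zeta_m^k$ at each release $m\ge1$, and the server receives
$$g_m=\sum_kp_k\nabla f_k(z_m;\zeta_m^k),\qquad H_m=\sum_kp_k\nabla^2f_k(z_m;\zeta_m^k).$$

**Definition 1 (Release-based procedures).** Let $\mathcal G_T$ be generated by $(z_m,g_m,H_m)_{1\le m\le T}$ and an independent random seed. An estimator or interval is *release-based* if its value at round $T$ is $\mathcal G_T$-measurable. A schedule is release-based if $(\gamma_m,E_m)$ is $\mathcal G_m$-measurable.

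This is the information available under secure aggregation (Bonawitz et al., 2017). It suffices to compute the fresh-sample confidence sequences of Anonymous (2027). Following that paper, regions $\mathcal C_T$ have *asymptotic time-uniform coverage* $1-\alpha$ if
$$\lim_{T_0\to\infty}\mathbb P(x^\star\in\mathcal C_T\text{ for all }T\ge T_0)\ge1-\alpha .$$

For real $b>0$, let $\binom bj=b(b-1)\cdots(b-j+1)/j!$ and
$$\Lambda(b)=\max_{j\ge0}\binom bj,\qquad \Lambda_K(b)=\max_{0\le j<K}\binom bj,\qquad\Lambda_K(\infty)=\infty .$$
The ratio of consecutive coefficients is $(1+b-j)/j$. Hence $\Lambda(b)=\binom b{\lfloor(1+b)/2\rfloor}$, and $\Lambda_K(b)=\Lambda(b)$ when $K\ge(1+b)/2$.

### 2.2 Lower bound

For $K\ge2$ and unknown $\theta\in\mathbb R^K$, consider the scalar model
$$p_k=\frac1K,\qquad f_k(x;\xi)=\frac{h_k}2x^2-\xi x,\qquad h_k=\frac{2k}{K+1},\qquad \xi^k\sim N(\theta_k,K).\tag{1}$$
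Here $x^\star=K^{-1}\sum_k\theta_k$ and $G=S=\Sigma=1$. We write $\gamma_m\downarrow0$ for a nonincreasing sequence with limit zero.

**Theorem 1 (Lower bound for monotone schedules).** *In model (1), fix a release-based schedule and a release-based estimator $\hat x_T$. For Lebesgue-almost every $\theta$, the following hold almost surely on the event that $\gamma_m\downarrow0$ and $T\log t_T=o(t_T)$.*

*(a) If*
$$\kappa:=\limsup_{m\to\infty}\frac{\log t_{m+1}}{\log(1/\gamma_m)}>2,$$
*then*
$$\limsup_{T\to\infty}\frac{|\hat x_T-x^\star|}{r(t_T)}\ge\Lambda_K(\kappa-1).\tag{2}$$

*(b) In particular, the left side of (2) is at least $\Lambda_K(b)$ if $b>1$ and*
$$\gamma_m\downarrow0,\qquad\sum_m\gamma_m=\infty,\qquad t_T\ge T^{1+b-o(1)}.\tag{3}$$

*(c) For any value of $\kappa$, the left side of (2) is at least $1$ if $t_{T+1}/t_T$ is bounded.*

A null set of parameters must be excluded, because a constant estimator is exact on a hyperplane.

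For $\gamma_m\asymp m^{-a}$ with $a>1/2$ and $E_m\asymp m^b$, we have $\kappa=(1+b)/a$. As soon as $b>2a-1$, two clients force a factor of at least $(1+b)/a-1>1$. Thus, immediately beyond the range treated by Anonymous (2027), no release-based method has the centralized width. If $T=t_T^{o(1)}$, as with geometrically growing rounds, part (b) applies for every $b$. Under its step-size conditions, two clients then rule out every finite factor.

### 2.3 Gaussian approximation

We return to general losses and fix $b>0$.

**Assumption 1 (Losses and noise).** *The objective $f$ is $\mu$-strongly convex, and $S\succ0$. For each client:*

1. *Stochastic gradients are unbiased, have a finite fourth moment at $x^\star$, and satisfy $\mathbb E\|\nabla f_k(x;\xi)-\nabla f_k(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.*
2. *The function $f_k$ has $\lfloor(1+b)/2\rfloor+3$ continuous derivatives near $x^\star$.*
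3. *Sample Hessians exist and are Lipschitz in quadratic mean near $x^\star$. At $x^\star$ they are unbiased and square integrable.*

**Assumption 2 (Schedule).** *The schedule is deterministic, with $E_m=m^{b+o(1)}$ and $\gamma_m=c/(m+m_0)$, where $m_0>0$ and $2c\mu>1+b$.*

These schedules satisfy (3) and have $\kappa=1+b$. Let $J$ be the largest integer with $\sum_mE_m\gamma_m^{2J}=\infty$. For $T>J$, define the *information clock*
$$I_T=\min\Big\{\sum_{m<T}E_mP(\gamma_m)^2:\ \deg P\le J,\ P(0)=1\Big\},\tag{4}$$
and let $P_T$ be the minimizing polynomial. Set
$$\widehat G_T=\frac1T\sum_{m=1}^TH_m,\qquad \widehat\Sigma_T=\widehat G_T^{-1}\Big(\frac1T\sum_{m=1}^Tg_mg_m^\top\Big)\widehat G_T^{-\top},$$
reading the inverse of a singular matrix as zero. The estimator is
$$\hat x_T=\frac1{I_T}\sum_{m<T}E_mP_T(\gamma_m)\big(z_m-\widehat G_T^{-1}u_m\big),\qquad u_m=\frac{z_m-z_{m+1}}{\gamma_m}.\tag{5}$$
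It is the intercept of a degree-$J$ polynomial regression of the corrected iterates on $\gamma_m$, with weights $E_m$. Besides $\widehat G_T$, it needs $2(J+1)$ running vector sums and $2J+1$ scalar sums.

**Theorem 2 (Strong approximation on the information clock).** *Under Assumptions 1 and 2, $I_T=T^{1+b+o(1)}$. On an extension of the probability space there is a standard $d$-dimensional Brownian motion $W$ such that the estimator (5) satisfies*
$$\sqrt{I_T}\,(\hat x_T-x^\star)=\Sigma^{1/2}\frac{W(I_T)}{\sqrt{I_T}}+o_{\rm a.s.}(1).\tag{6}$$
*Moreover, $\widehat\Sigma_T\to\Sigma$ almost surely. If $E_m/m^b$ has a positive finite limit, then $t_T/I_T\to\Lambda(b)^2$.*

### 2.4 Asymptotic anytime-valid inference

**Corollary 1 (Optimal width).** *(a) Under Assumptions 1 and 2, for any $\delta>0$, the intervals*
$$\hat x_{T,i}\pm(1+\delta)\,\widehat\Sigma_{T,ii}^{1/2}\,r(I_T),\qquad 1\le i\le d,$$
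*almost surely contain the coordinates of $x^\star$ for all large $T$. If $E_m\sim m^b$, their half-widths are asymptotic to $(1+\delta)\Lambda(b)\Sigma_{ii}^{1/2}r(t_T)$.*

*(b) In model (1), let $b>1$, $K\ge(1+b)/2$ and $\alpha\in(0,1)$. Call $\lambda$ attainable if some release-based schedule and intervals have these properties at every $\theta$:*

- *condition (3) holds almost surely;*
- *the intervals have asymptotic time-uniform coverage $1-\alpha$;*
- *almost surely, the half-widths are eventually at most $\lambda r(t_T)$.*

*The infimum of the attainable $\lambda$ is $\Lambda(b)$.*

The next proposition shows that this cost comes from requiring validity at all late rounds.

**Proposition 1 (No loss at sparse prespecified horizons).** *Under Assumptions 1 and 2, take $E_0=1$ and $E_m=\lceil(i!)^b\rceil$ for $i!\le m<(i+1)!$, $i\ge1$. Along $T=(i+1)!$,*
$$\sqrt{t_T}\,(\hat x_T-x^\star)\Rightarrow N(0,\Sigma).$$

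### 2.5 Examples

**Example 1 (Power schedules).** The table lists iterated-logarithm widths for $E_m\sim m^b$, relative to the centralized width.

| Rounds | $t^{2/3}$ | $t^{1/2}$ | $t^{1/3}$ | $t^{1/4}$ | $t^{1/5}$ | $t^{1/6}$ |
|---|---|---|---|---|---|---|
| $b$ | $1/2$ | $1$ | $2$ | $3$ | $4$ | $5$ |
| Anonymous (2027) | $2/\sqrt3$ | – | – | – | – | – |
| Estimator (5) | $1$ | $1$ | $2$ | $3$ | $6$ | $10$ |

A dash marks a budget outside the earlier theorem. By Theorem 1, the last row cannot be improved with monotone, nonsummable steps tending to zero, already for three quadratic clients.

**Example 2 (Monotonicity is needed).** In model (1), take $(\gamma_m,E_m)=(1/m,1)$ for odd $m$ and $(2^{-m},\lceil(m+1)^b\rceil)$ for even $m$. This satisfies (3) apart from monotonicity. The release-based statistics $Y_m$ in (11) below are independent Gaussians with means $x^\star+O(\gamma_m)$ and variances $(1+o(1))/E_m$. Since $\sum_{m<T}E_m\gamma_m=O(\log T)$, the estimator $t_T^{-1}\sum_{m<T}E_mY_m$ has factor at most one. In effect, the even rounds pause training and evaluate a minibatch gradient.

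## 3 Conclusion

For smooth, strongly convex problems, anytime-valid inference from Local SGD extends to every polynomial communication budget. With aggregated releases and decreasing, nonsummable step sizes, going below $\sqrt t$ rounds costs exactly the factor $\Lambda(b)$ in the worst case.

The lower bound does not cover servers that inspect individual client messages, or methods that change the local updates, such as SCAFFOLD (Karimireddy et al., 2020). We leave open whether the same constant holds for nonquadratic losses when individual client models are visible.

## A Theoretical details

The constant $C$ may change from line to line. For a polynomial $q$, let $\|q\|$ be the Euclidean norm of its coefficients. Besides standard inequalities and limit theorems, we use two results.

- **Conditional Borel–Cantelli lemma** (Williams, 1991, §12.15). If $(\mathcal F_n)$ is a filtration and $F_n\in\mathcal F_{n+1}$, then almost surely $F_n$ occurs infinitely often if and only if $\sum_n\mathbb P(F_n\mid\mathcal F_n)=\infty$.
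- **Wasserstein central limit theorem** (Bonis, 2020). For i.i.d. vectors with mean zero, identity covariance and finite fourth moment, the normalized sum of $n$ terms can be coupled to a standard Gaussian vector with mean squared distance at most $C/n$.

### A.1 Consequences of Assumption 2

Here $\kappa=1+b$. The definition of $J$ gives
$$2J\le\kappa\le2J+2,\qquad \sum_mE_m\gamma_m^{2J+2}<\infty .$$
The normal equations for (4) are
$$\sum_{m<T}E_mP_T(\gamma_m)q(\gamma_m)=I_T\,q(0),\qquad\deg q\le J.\tag{7}$$
For large $n$ we also have
$$\sum_{n\le m<2n}q(\gamma_m/\gamma_n)^2\ge n\|q\|^2/C,\qquad\deg q\le J.\tag{8}$$
Indeed, after division by $n$, this quadratic form converges to the positive definite form $\int_1^2q(1/y)^2dy$.

For a sequence of vectors $y_m$, define
$$\mathcal A_T[y]=I_T^{-1/2}\sum_{m<T}E_mP_T(\gamma_m)y_m .$$

**Lemma 1 (Regression weights).** *Under Assumption 2, $I_T=T^{\kappa+o(1)}$, and:*

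*(a) $\|\mathcal A_T[y]\|^2\le\sum_{m<T}E_m\|y_m\|^2$.*

*(b) If $\sum_mE_m\|y_m\|^2<\infty$, then $\mathcal A_T[y]\to0$.*

*(c) If the $y_m$ are independent and centered, with $E_m\mathbb E\|y_m\|^2=O(m^{-\epsilon})$ for some $\epsilon>0$, then $\mathcal A_T[y]\to0$ almost surely.*

*Proof.* Write $q_T(\gamma)=P_T(\gamma)/\sqrt{I_T}=\sum_jc_{j,T}\gamma^j$. Then $\sum_{m<T}E_mq_T(\gamma_m)^2=1$, and (a) is Cauchy–Schwarz. Applying (8) with $n=\lfloor T/2\rfloor$ gives
$$|c_{j,T}|\le T^{j-\kappa/2+o(1)}.$$
Since $c_{0,T}=I_T^{-1/2}$ and $I_T\le t_T$, it follows that $I_T=T^{\kappa+o(1)}$.

Every nonzero $q$ of degree at most $J$ satisfies $|q(\gamma)|\ge\gamma^J/C_q$ for small $\gamma>0$. Thus $\sum_{m<T}E_mq(\gamma_m)^2$ increases to infinity. By monotonicity and compactness, the divergence is uniform on $\|q\|=1$. Hence $c_{j,T}\to0$ for every $j$. Any fixed finite set of terms of $\mathcal A_T[y]$ therefore tends to zero. Cauchy–Schwarz on the remaining terms proves (b).

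For (c), write $\mathcal A_T[y]=\sum_jc_{j,T}\sum_{m<T}E_m\gamma_m^jy_m$. The $m$th inner term has second moment at most $m^{\kappa-2j-1-\epsilon+o(1)}$. If $2j=\kappa$, the inner series converges almost surely, and $c_{j,T}\to0$. If $2j<\kappa$, take $0<\epsilon'<\min(\epsilon/2,\kappa/2-j)$. Kolmogorov's strong law shows that the inner sum is $o(T^{\kappa/2-j-\epsilon'})$, and the bound on $c_{j,T}$ finishes the proof. □

### A.2 Decompositions

**General losses.** Let $\varphi^k_\tau(x)$ solve $\dot\varphi=-\nabla f_k(\varphi)$ with initial value $x$. Define
$$\Phi(x,\gamma)=\sum_kp_k\int_0^1\nabla f_k\big(\varphi^k_{\gamma\tau}(x)\big)\,d\tau,\qquad
\varepsilon_m=\frac1{E_m}\sum_{t=t_m}^{t_{m+1}-1}\sum_kp_k\nabla f_k(x^\star;\xi_t^k).$$
The $\varepsilon_m$ are the frozen round noises of Anonymous (2027). They are independent and centered, with covariance $S/E_m$.

**Lemma 2 (One round).** *Under Assumptions 1 and 2, $u_m=\Phi(z_m,\gamma_m)+\varepsilon_m+e_m$, where*
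$$\mathbb E\|e_m\|^2\le C\big(\gamma_m^2+\mathbb E\|z_m-x^\star\|^2\big)/E_m .$$

*Proof.* The vector $u_m$ is the weighted average of all stochastic gradients used in round $m$. Condition on the past, fix a client, and drop the index $m$. Let $x_0=z,x_1,\dots,x_E$ be the local iterates. Put $R=1+\|z-x^\star\|$, and write $\|\cdot\|_2$ for the conditional $L^2$ norm.

A stochastic gradient at $x$ has $L^2$ norm at most $C(1+\|x-x^\star\|)$, and $E\eta\le\gamma_0$. Grönwall's inequality gives $\|x_i-z\|_2\le C\gamma R$. It also shows that the flow has speed at most $CR$ up to time $\gamma_0$.

Let $\Delta_i=x_i-\varphi^k_{i\eta}(z)$. Separating the gradient difference, the martingale noise and the Euler error gives
$$\|\Delta_i\|_2\le L\eta\sum_{l<i}\|\Delta_l\|_2+C\eta\sqrt E\,R+CE\eta^2R .$$
Hence $\|\Delta_i\|_2\le C\gamma R/\sqrt E$. It follows that $E^{-1}\sum_{i<E}\nabla f_k(x_i)$ is within $C\gamma R/\sqrt E$ of the $k$th integral in $\Phi$.

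The differences between the centered gradient noises at $x_i$ and at $x^\star$ are martingale differences. Each has norm at most $L\|x_i-x^\star\|_2\le C(\gamma+\|z-x^\star\|)$. Their average therefore has norm at most $C(\gamma+\|z-x^\star\|)/\sqrt E$. Sum over clients, using $\sum_kp_k\nabla f_k(x^\star)=0$ and $\gamma R\le C(\gamma+\|z-x^\star\|)$. □

**Lemma 3 (Polynomial trend).** *Under Assumptions 1 and 2, there are deterministic vector polynomials $\pi,\chi$ of degree at most $J$, with $\pi(0)=x^\star$ and $\chi(0)=0$, such that*
$$z_m=\pi(\gamma_m)+w_m,\qquad u_m=\chi(\gamma_m)+Gw_m+\varepsilon_m+\rho_m .\tag{9}$$
*Here $\mathbb E\|w_m\|^2\le m^{-\kappa+o(1)}$, and $\sum_mE_m\|\rho_m\|^2<\infty$ almost surely.*

*Proof.* We first construct the trend. The map $\Phi$ is $C^{J+2}$ near $(x^\star,0)$, and $\Phi(x,0)=\nabla f(x)$. The step sizes satisfy $\gamma_{m+1}=\gamma_m/(1+\gamma_m/c)$. For $\pi(\gamma)=x^\star+\sum_{j=1}^J\beta_j\gamma^j$, put
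$$\tilde\chi(\gamma)=\gamma^{-1}\Big\{\pi(\gamma)-\pi\Big(\frac{\gamma}{1+\gamma/c}\Big)\Big\}.$$
This function is analytic near zero and vanishes at zero.

For $1\le j\le J$, the coefficient of $\gamma^j$ in $\Phi(\pi(\gamma),\gamma)-\tilde\chi(\gamma)$ is $G\beta_j-(j/c)\beta_j$ plus a function of $\beta_1,\dots,\beta_{j-1}$. Since $j/c\le\kappa/(2c)<\mu$, we can choose the $\beta_j$ successively to make these coefficients vanish. With $\pi_m=\pi(\gamma_m)$, we obtain
$$d_m:=\Phi(\pi_m,\gamma_m)-\tilde\chi(\gamma_m)=O(\gamma_m^{J+1}).$$

Next we bound $w_m=z_m-\pi_m$. Let $N_m=\Phi(z_m,\gamma_m)-\Phi(\pi_m,\gamma_m)$. For large $m$,
$$\|N_m-\nabla f(z_m)+\nabla f(\pi_m)\|\le C\gamma_m\|w_m\|.$$
When $\|w_m\|$ is below a small fixed radius, this follows from $\partial_x\Phi(x,\gamma)-\partial_x\Phi(x,0)=O(\gamma)$. Otherwise it follows from $\|\Phi(x,\gamma)-\nabla f(x)\|\le C\gamma(1+\|x-x^\star\|)$, a consequence of the speed bound in Lemma 2. Strong convexity, the Lipschitz gradient and the locally Lipschitz Hessian now give
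$$\begin{gathered}\langle N_m,w_m\rangle\ge(\mu-C\gamma_m)\|w_m\|^2,\qquad \|N_m\|\le C\|w_m\|,\\ \|N_m-Gw_m\|\le C(\gamma_m+\|w_m\|)\|w_m\|.\end{gathered}\tag{10}$$

By Lemma 2,
$$w_{m+1}=w_m-\gamma_m(N_m+\varepsilon_m+e_m+d_m).$$
Put $a_m=\mathbb E\|w_m\|^2$, which is finite by induction. Then $\mathbb E\langle w_m,\varepsilon_m\rangle=0$ and $\mathbb E\|e_m+d_m\|^2\le Cm^{-\kappa}+Ca_m/E_m$. For any $\epsilon>0$, expanding the square and using Young's inequality gives
$$a_{m+1}\le\{1-(2\mu-\epsilon-o(1))\gamma_m\}a_m+C_\epsilon\gamma_mm^{-\kappa}+C\gamma_m^2/E_m .$$
Because $2c\mu>\kappa$, a small $\epsilon$ yields $a_{m+1}\le(1-\kappa/m)a_m+m^{-\kappa-1+o(1)}$ for large $m$. Thus $(m+1)^\kappa a_{m+1}\le m^\kappa a_m+m^{-1+o(1)}$, and $a_m\le m^{-\kappa+o(1)}$.

Finally, let $\chi$ be the degree-$J$ Taylor polynomial of $\tilde\chi$. By (10), equation (9) holds for large $m$ with
$$\|\rho_m\|\le\|e_m\|+C\big(\gamma_m^{J+1}+\gamma_m\|w_m\|+\|w_m\|^2\big).$$
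Since $\kappa>1$, the series $\sum E_m\mathbb E\|e_m\|^2$, $\sum E_m\gamma_m^{2J+2}$ and $\sum E_m\gamma_m^2a_m$ converge. Also $\sqrt{E_m}\,a_m\le m^{-1-b/2+o(1)}$ is summable. Hence $\sum\sqrt{E_m}\|w_m\|^2$ is almost surely finite, and so is $\sum E_m\|w_m\|^4$. □

**The quadratic model.** Unrolling the local steps in (1) gives
$$Y_m:=\frac1{\gamma_m}\Big\{z_{m+1}-\frac{z_m}K\sum_k(1-\eta_mh_k)^{E_m}\Big\}
=\frac1{KE_m}\sum_k\sum_{i<E_m}(1-\eta_mh_k)^i\,\xi^k_{t_{m+1}-1-i}.\tag{11}$$
Given $\theta$ and $\mathcal G_m$, we have $Y_m\sim N(\phi_m^\top\theta,\sigma_m^2)$, where
$$\phi_{m,k}=\frac1{KE_m}\sum_{i<E_m}(1-\eta_mh_k)^i,\qquad\sigma_m^2=\frac1{KE_m^2}\sum_k\sum_{i<E_m}(1-\eta_mh_k)^{2i}>0 .$$
The other new observations are $H_{m+1}=1$ and the conditionally independent variable $z_{m+1}-g_{m+1}\sim N(x^\star,1)$.

Give $\theta$ the standard Gaussian prior. Since $\phi_m$ and $\sigma_m$ are $\mathcal G_m$-measurable, induction shows that the posterior given $\mathcal G_T$ is Gaussian. Its precision matrix is
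$$\mathrm{Id}+TK^{-2}\mathbf 1\mathbf 1^\top+\sum_{m<T}\phi_m\phi_m^\top/\sigma_m^2 .$$
Thus $x^\star\mid\mathcal G_T\sim N(\tilde x_T,1/\mathcal I_T)$ for some $\tilde x_T$. The identity $1/(l^\top M^{-1}l)=\min_{l^\top v=1}v^\top Mv$ gives
$$\mathcal I_T=\min_{v:\ \sum_kv_k=K}\Big\{\|v\|^2+T+\sum_{m<T}\frac{(\phi_m^\top v)^2}{\sigma_m^2}\Big\}.\tag{12}$$
In particular, $\mathcal I_T$ is nondecreasing and at least $T$.

When $\gamma_m\le1/8$, Bernoulli's inequality gives $\sigma_m^2\ge(1-4\gamma_m)/E_m$. On any path with $\gamma_m\to0$, therefore,
$$\sigma_m^{-2}\le E_m(1+C\gamma_m)\quad\text{for all }m.\tag{13}$$
Here and in the proof of Theorem 1, constants may depend on the path. The binomial theorem gives
$$\phi_m^\top v=\sum_{j\ge0}\langle v\rangle_j\,\gamma_m^j\prod_{i=1}^j\Big(1-\frac i{E_m}\Big),\qquad\langle v\rangle_j:=\frac1K\sum_k\frac{v_k(-h_k)^j}{(j+1)!}.\tag{14}$$
The product lies in $[0,1]$ and is within $j^2/E_m$ of one. Also $|\langle v\rangle_j|\le2^j\|v\|/(j+1)!$.

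### A.3 Technical lemmas

In this subsection, $J$ denotes a freely chosen degree.

**Lemma 4 (Extremal polynomial).** *Let $J\ge0$, $s>2J$ and $V=\binom{s-1}J^2$. Put $\|q\|_s^2=\int_1^\infty q(y)^2sy^{-s-1}dy$. Among polynomials of degree at most $J$ with $q(0)=1$, the minimum of $\|q\|_s^2$ is $1/V$.*

*Let $P$ be the minimizer. If $J\ge1$, the polynomial $Q(w)=\|P(w\,\cdot)-P\|_s^2$ satisfies, for $w\ge1$,*
$$Q(w)\asymp(w^J-1)^2,\qquad wQ'(w)=s\{Q(w)+1/V-P(w)^2\}.\tag{15}$$

*Proof.* The first claim is Müntz's formula, whose short proof we recall. Write $P(y)=\sum_j\alpha_jy^j$. The rational function $R(u)=\sum_js\alpha_j/(s-j-u)$ equals $\langle P,y^u\rangle_s$ at $u=0,\dots,J$. By the normal equations, it vanishes at $1,\dots,J$, and $R(0)=\|P\|_s^2$. Therefore
$$R(u)=C_0\,\frac{\prod_{j=1}^J(u-j)}{\prod_{j=0}^J(s-j-u)}.$$
Multiplying by $s-u$ and letting $u\to s$ gives $s=C_0(-1)^J\binom{s-1}J$. Hence $R(0)=1/V$.

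The pole at $u=s-J>J$ is not cancelled, so $\alpha_J\ne0$. Equivalence of norms then gives
$$Q(w)\asymp\sum_j\alpha_j^2(w^j-1)^2\asymp(w^J-1)^2 .$$
The polynomial $P(w\,\cdot)-P$ vanishes at zero, so it is orthogonal to $P$. Consequently
$$Q(w)+1/V=\|P(w\,\cdot)\|_s^2=w^s\int_w^\infty P(y)^2sy^{-s-1}dy .$$
Differentiating proves the identity in (15). □

Now fix a path of model (1) with $\gamma_m\downarrow0$. For a level $0<\gamma<\gamma_0$, write
$$T=\#\{m:\gamma_m\ge\gamma\},\qquad y_m=\gamma_m/\gamma,\qquad D(\gamma)=\sum_{m<T}E_mQ(y_m).\tag{16}$$
Then $y_m\ge1$ exactly when $m<T$, and $T\to\infty$ as $\gamma\to0$. The *potential* $D$ is positive. It is continuously differentiable, because $Q$ has a double zero at one. By (15),
$$-\gamma D'(\gamma)=s\Big\{D(\gamma)+\frac{t_T}V-\sum_{m<T}E_mP(y_m)^2\Big\}.\tag{17}$$

**Lemma 5 (Information and potential).** *Suppose $\gamma_m\downarrow0$, $n=o(t_n)$, $1\le J<K$ and $2J<s<\kappa$. In the notation (16), as $\gamma\to0$,*
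$$\mathcal I_T\le\sum_{m<T}E_mP(y_m)^2+o(t_T+D),\tag{18}$$
$$\mathcal I_T\le C(T+D).\tag{19}$$

*Proof.* The $h_k$ are distinct and $J<K$. By the Vandermonde determinant, there are vectors $v^{(0)},\dots,v^{(J)}$ with $\langle v^{(i)}\rangle_j=\mathbf 1\{i=j\}$ for $0\le j\le J$. The constraint in (12) reads $\langle v\rangle_0=1$. With $\epsilon_m=\gamma_m+1/E_m$, equation (14) gives $\phi_m^\top v^{(j)}=\gamma_m^j\{1+O(\epsilon_m)\}$.

For (18), take $v=\sum_j\alpha_j\gamma^{-j}v^{(j)}$. Then $\|v\|\le C\gamma^{-J}$, and $\phi_m^\top v=P(y_m)+O(\epsilon_my_m^J)$ for $m<T$. By (12) and (13),
$$\mathcal I_T\le\sum_{m<T}E_mP(y_m)^2+C\sum_{m<T}E_m\epsilon_my_m^{2J}.$$
The last sum absorbs both $T$ and $\|v\|^2$, since $E_m\epsilon_m\ge1$.

We have $\sum_{m<n}E_m\epsilon_m=o(t_n)$. Thus, for each $\delta>0$, the partial sums of $E_m(\epsilon_m-\delta)$ are bounded above. Summation by parts against the nonincreasing sequence $\gamma_m^{2J}$ gives
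$$\sum_{m<T}E_m\epsilon_m\gamma_m^{2J}\le\delta\sum_{m<T}E_m\gamma_m^{2J}+C_\delta .$$
The sum on the right diverges. Otherwise $t_{m+1}\gamma_m^{2J}$ would be bounded, forcing $\kappa\le2J$. The error term is therefore $o(\sum_{m<T}E_my_m^{2J})$. By (15), this is $o(t_T+D)$.

For (19), let $\psi_v(x)=\sum_j\langle v\rangle_jx^j$. Then $|\psi_v'|\le C\|v\|$ on $[0,\gamma_0]$, and (14) gives $|\phi_m^\top v-\psi_v(\gamma_m)|\le C\|v\|\gamma_m/E_m$. Take
$$v=v^{(0)}-\frac{\psi_{v^{(0)}}(\gamma)}{\psi_{v^{(1)}}(\gamma)}\,v^{(1)}.$$
This vector is feasible and has $\psi_v(\gamma)=0$. Since $\psi_{v^{(1)}}(\gamma)\sim\gamma$, we have $\|v\|\le C/\gamma$. For $m<T$ it follows that
$$|\phi_m^\top v|\le C(y_m-1)+Cy_m/E_m\le C(y_m-1)+C/E_m .$$
Hence $\mathcal I_T\le C\{\gamma^{-2}+T+\sum_{m<T}E_m(y_m-1)^2\}$. The term $m=0$ absorbs $\gamma^{-2}$, and (15) bounds the sum by $CD$. □

The next lemma shows that an accurate estimator can tolerate low information only on a sparse set of scales.

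**Lemma 6 (Low-information scales).** *In model (1) with the Gaussian prior, fix a release-based schedule and estimator, and constants $\lambda>0$ and $A>\lambda^2$. Let $B$ be the event that $|\hat x_T-x^\star|\le\lambda r(t_T)$ for all large $T$. Almost surely on $B$:*

*(a) $\mathcal I_T\ge t_T/\log t_T$ for all large $T$.*

*(b) The set*
$$\mathcal E=\bigcup_{T\ge16:\ t_T\ge A\mathcal I_T}\big[\log t_T-2\log\log t_T,\ \log t_T+2\log\log t_T\big]$$
*satisfies $\operatorname{Leb}(\mathcal E\cap[0,\ell])=o(\ell)$ as $\ell\to\infty$.*

*Proof.* Let $\mathcal R$ be any random set of rounds $T\ge16$ with $\{T\in\mathcal R\}\in\mathcal G_T$. Define stopping times, with $\min\emptyset=\infty$, by $\tau_1=\min\mathcal R$ and
$$\tau_n'=\min\{T>\tau_n:\mathcal I_T\ge n^2\mathcal I_{\tau_n}\},\qquad\tau_{n+1}=\min\{T\in\mathcal R:T\ge\tau_n'\}.$$
Since $\mathcal I_T\ge T$, the time $\tau_n'$ is finite whenever $\tau_n$ is. Every element of $\mathcal R$ lies in some $[\tau_n,\tau_n')$. Consider the following subsets of $\{\tau_n<\infty\}$:
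$$F_n=\big\{|\tilde x_{\tau_n'}-\hat x_{\tau_n}|>\lambda r(t_{\tau_n})+\mathcal I_{\tau_n}^{-1/2}\big\},\qquad F_n'=\big\{|x^\star-\tilde x_{\tau_n'}|>\mathcal I_{\tau_n}^{-1/2}\big\}.$$

The posterior formula holds at finite stopping times. Chebyshev's inequality at $\tau_n'$ therefore gives $\mathbb P(F_n'\mid\mathcal G_{\tau_n})\le n^{-2}$, so $F_n'$ occurs finitely often. On $F_n\setminus F_n'$, the error at round $\tau_n$ exceeds $\lambda r(t_{\tau_n})$. Hence $F_n$ occurs finitely often, almost surely on $B$.

Let $\Psi$ be the standard normal upper tail. On $\{\tau_n<\infty\}$,
$$\begin{aligned}\mathbb P(F_n\mid\mathcal G_{\tau_n})&\ge\mathbb P\big(|x^\star-\hat x_{\tau_n}|>\lambda r(t_{\tau_n})+2\mathcal I_{\tau_n}^{-1/2}\mid\mathcal G_{\tau_n}\big)-n^{-2}\\&\ge\Psi\big(\lambda r(t_{\tau_n})\mathcal I_{\tau_n}^{1/2}+2\big)-n^{-2}.\end{aligned}$$
The second step uses the posterior tail on the side away from $\hat x_{\tau_n}$. Since $F_n\in\mathcal G_{\tau_{n+1}}$, the conditional Borel–Cantelli lemma gives
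$$\sum_{n:\ \tau_n<\infty}\Psi\big(\lambda r(t_{\tau_n})\mathcal I_{\tau_n}^{1/2}+2\big)<\infty\quad\text{almost surely on }B.\tag{20}$$

For (a), take $\mathcal R=\{T\ge16:\mathcal I_T<t_T/\log t_T\}$. If this set were infinite, the terms of (20) would tend to $\Psi(2)>0$, which is impossible.

For (b), take $\mathcal R=\{T\ge16:t_T\ge A\mathcal I_T\}$ and fix $\beta\in(\lambda^2/A,1)$. For large $n$, the $n$th term of (20) is at least $(\log t_{\tau_n})^{-\beta}$. Hence only $O(\ell^\beta)$ indices $n$ have $\log t_{\tau_n}\le2\ell$.

For large $\ell$, every interval of $\mathcal E$ that meets $[0,\ell]$ has $\log t_T\le2\ell$. Choose $n$ with $T\in[\tau_n,\tau_n')$, so that $n=O(\ell^\beta)$. Apart from finitely many $T$, part (a) gives
$$t_T/\log t_T\le\mathcal I_T\le n^2\mathcal I_{\tau_n}\le n^2t_{\tau_n}/A .$$
Since also $t_T\ge t_{\tau_n}$, the interval lies within $O(\log\ell)$ of $\log t_{\tau_n}$. Thus $\operatorname{Leb}(\mathcal E\cap[0,\ell])=O(\ell^\beta\log\ell)=o(\ell)$. □

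### A.4 Proofs of main theorems

*Proof of Theorem 1.* The prior has a positive density. By Fubini's theorem, it suffices to prove the assertions almost surely under the joint law of $\theta$ and the data. Discard the null sets of Lemma 6 for all rational $\lambda$ and $A$. Fix a remaining path with $\gamma_m\downarrow0$ and $T\log t_T=o(t_T)$.

(a) Suppose (2) fails. Then the event $B$ holds for some positive rational $\lambda<\Lambda_K(\kappa-1)$. Choose $J$, $s$, $s'$ and a rational $A$ with
$$1\le J<K,\qquad2J<s<s'<\kappa,\qquad\lambda^2<A<V=\binom{s-1}J^2 .$$
For finite $\kappa>2$ this is possible because the maximum defining $\Lambda_K(\kappa-1)$ is attained at some $1\le J<\kappa/2$. For $\kappa=\infty$, take $J=1$ and $s$ large.

Use the notation (16) with $\gamma=e^{-u}$, and put $\ell(u)=\log D(e^{-u})$. Lemma 6(a), inequality (19) and $T\log t_T=o(t_T)$ give, for large $u$,
$$\ell(u)\ge\log t_T-\log\log t_T-C.\tag{21}$$
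By (17),
$$\ell'(u)=s+\frac sD\Big\{\frac{t_T}V-\sum_{m<T}E_mP(y_m)^2\Big\}.$$
We claim that $\ell'(u)\le s'$ whenever $u$ is large and $\ell(u)\notin\mathcal E$. There are two cases.

- If $t_T<A\mathcal I_T$, then (18) bounds the expression in braces above by $t_T(1/V-1/A)+o(t_T+D)$. Since $A<V$, this is at most $o(D)$.
- If $t_T\ge A\mathcal I_T$, then $\mathcal E$ contains the interval centered at $\log t_T$. By (21), $\ell(u)$ cannot lie below that interval, so it lies above it. Thus $D\ge t_T\log^2t_T$, and the expression in braces is at most $t_T/V=o(D)$.

This proves the claim. For a large fixed $u_0$ and all sufficiently large $u$, a change of variables gives
$$\operatorname{Leb}\big([\ell(u_0),\ell(u)]\setminus\mathcal E\big)=\int_{u_0}^u\mathbf 1\{\ell(x)\notin\mathcal E\}\,\ell'(x)\,dx\le s'(u-u_0).$$
By Lemma 6(b), the left side is $(1-o(1))\ell(u)$. Together with (21), this gives $\log t_T\le(s'+o(1))\log(1/\gamma)$. At $\gamma=\gamma_m$ we have $T\ge m+1$. Hence $\kappa\le s'$, a contradiction.

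(b) Since $\sum_m\gamma_m=\infty$, for every $\epsilon>0$ we have $\gamma_m\ge m^{-1-\epsilon}$ infinitely often. Thus (3) implies $\kappa\ge1+b>2$. The function $\Lambda_K$ is nondecreasing on $(1,\infty]$, so (a) applies.

(c) Taking $v=\mathbf 1$ in (12), and using (13) and (14), gives $\mathcal I_T\le(1+o(1))t_T$. Suppose $B$ holds for a rational $\lambda<1$, and choose a rational $A\in(\lambda^2,1)$. Then every late round contributes an interval to $\mathcal E$. The centers have bounded gaps and the lengths diverge, so $\mathcal E$ contains a half-line. This contradicts Lemma 6(b). □

*Proof of Theorem 2.* Here $\kappa=1+b$ and $J$ is as in Section 2.3. The order of $I_T$ is given by Lemma 1.

*Covariance estimation.* Lemma 3 gives $\sum_m\mathbb E\|z_m-x^\star\|^2<\infty$. In particular, $z_m\to x^\star$ almost surely. Let $g_m^\star$ and $H_m^\star$ be the fresh-sample statistics evaluated at $x^\star$. Apply the quadratic-mean Lipschitz conditions on the event that $z_m$ is near $x^\star$, which holds eventually. This gives
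$$\sum_m\big(\|g_m-g_m^\star\|^2+\|H_m-H_m^\star\|^2\big)<\infty\quad\text{almost surely}.$$
The starred variables are i.i.d. and square integrable, with $\mathbb EH_m^\star=G$ and $\mathbb E g_m^\star g_m^{\star\top}=S$. Cauchy–Schwarz, the law of the iterated logarithm and the strong law give $\widehat G_T-G=O(T^{-1/3})$ and $\widehat\Sigma_T\to\Sigma$ almost surely.

*Gaussian coupling.* The vector $X_m=-\sqrt{E_m}\,\Sigma^{-1/2}G^{-1}\varepsilon_m$ is a normalized sum of $E_m$ i.i.d. centered vectors with identity covariance and finite fourth moment. Apply the Wasserstein central limit theorem in each round, using independent auxiliary randomness. This gives standard Gaussian vectors $Z_m$ such that the pairs $(X_m,Z_m)$ are independent and $\mathbb E\|X_m-Z_m\|^2\le C/E_m$. Lemma 1(c), with $y_m=(X_m-Z_m)/\sqrt{E_m}$, yields
$$-G^{-1}\mathcal A_T[\varepsilon]=\Sigma^{1/2}\frac{M_T}{\sqrt{I_T}}+o_{\rm a.s.}(1),\qquad M_T=\sum_{m<T}\sqrt{E_m}\,P_T(\gamma_m)Z_m .\tag{22}$$
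For $J<T\le T'$, equation (7) with $q=P_{T'}$ gives $\operatorname{Cov}(M_T,M_{T'})=I_T\,\mathrm{Id}$. The sequence $I_T$ is nondecreasing. Thus $(M_T)$ has the law of a Brownian motion sampled at the times $I_T$. Inserting independent Brownian bridges produces $W$ with $M_T=W(I_T)$.

*Remainders.* Substitute (9) into (5). By (7), the polynomial trends contribute exactly $x^\star$. Therefore
$$\sqrt{I_T}(\hat x_T-x^\star)=-G^{-1}\mathcal A_T[\varepsilon+\rho]+(G^{-1}-\widehat G_T^{-1})\,\mathcal A_T[Gw+\varepsilon+\rho].$$
Lemmas 1(b) and 3 give $\mathcal A_T[\rho]\to0$ almost surely. For each $\epsilon>0$, the series $\sum_{m\ge1}m^{-\epsilon}E_m\mathbb E\|w_m\|^2$ converges. Hence Lemma 1(a) gives $\|\mathcal A_T[w]\|\le T^{o(1)}$ almost surely. The same bound holds for $\mathcal A_T[\varepsilon]$, by (22) and the law of the iterated logarithm. Since $G^{-1}-\widehat G_T^{-1}=O(T^{-1/3})$, the last term vanishes. This proves (6).

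*The constant.* Suppose $E_m/m^b$ has a positive finite limit, so that $J=\lfloor\kappa/2\rfloor$. The ratio $I_T/t_T$ is the minimum of $\alpha^\top\Gamma_T\alpha$ over $\alpha_0=1$, where
$$(\Gamma_T)_{ij}=\frac1{t_T}\sum_{m<T}E_m(\gamma_m/\gamma_T)^{i+j},\qquad0\le i,j\le J.$$
For $i+j<\kappa$, this entry tends to $\kappa/(\kappa-i-j)=\langle y^i,y^j\rangle_\kappa$. If $2J<\kappa$, the limiting matrix is positive definite, and Lemma 4 gives $I_T/t_T\to\binom bJ^{-2}$.

If $2J=\kappa$, the $(J,J)$ entry diverges and all other entries converge. Minimizing first over $\alpha_J$ changes the remaining block by $o(1)$. Lemma 4 with degree $J-1$ then gives the limit $\binom b{J-1}^{-2}$. This equals $\binom bJ^{-2}$, because $b=2J-1$. In both cases the limit is $\Lambda(b)^{-2}$. □

*Proof of Corollary 1.* Part (a) follows from Theorem 2 and the law of the iterated logarithm for Brownian motion.

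Model (1) satisfies Assumption 1 with $\mu=1$, so (a) shows that every $\lambda>\Lambda(b)$ is attainable. Conversely, let $\lambda$ be attainable and let $\hat x_T$ be the interval midpoints. At every $\theta$, with probability at least $1-\alpha>0$, we have $|\hat x_T-x^\star|\le\lambda r(t_T)$ for all large $T$. Theorem 1(b) gives $\lambda\ge\Lambda_K(b)=\Lambda(b)$. □

*Proof of Proposition 1.* The schedule has $E_m=m^{b+o(1)}$, because $\log(i+1)=o(\log i!)$. Put $n=i!$ and $T=(i+1)n$. Write $P_T(\gamma)=1+q(\gamma/\gamma_n)$ with $q(0)=0$. For $m\ge n$ we have $|q(\gamma_m/\gamma_n)|\le C\|q\|\gamma_m/\gamma_n$. Expanding the square over $n\le m<T$ and using (8),
$$\frac{I_T}{nE_n}\ge i-C\|q\|\log(i+1)+\frac{\|q\|^2}C\ge i-C'\log^2(i+1).$$
On the other hand, $I_T\le t_T\le(i+1)nE_n$. Hence $I_T/t_T\to1$ along these rounds, and (6) gives the result. □
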